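# Optimization from Samples under Every Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

When we optimize from past observations, the constraint determines both what we may choose and what we have seen. Balkanski, Rubinstein and Singer defined optimization from samples for matroid constraints. For a cardinality constraint, they showed that the values of uniformly random feasible sets allow a monotone submodular function to be maximized within a factor of about $n^{-1/3}$, and no better. We ask what property of the constraint is responsible for this ratio.

We answer the question for every matroid. The best ratio is, up to a logarithmic factor, the inverse of a parameter that we call the *trap number*, and one polynomial-time algorithm attains it on all matroids. The trap number is always below $2n^{1/3}$, so every matroid admits an $\Omega(n^{-1/3})$-approximation. This exponent characterizes matroids: in a class of constraints with natural closure properties, a single non-matroid raises it to at least $1/2$. The main obstacle is that the elements of a random independent set can be positively correlated. We overcome it by combining the log-concavity of matroid polynomials with the spread lemma from the theory of thresholds.

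## 1 Introduction

Records of past decisions contain only decisions that were feasible. Under a cardinality constraint this is a mild limitation, since a random feasible set treats all elements alike. Other constraints favor some elements, suppress others, and create dependencies among them. Two constraints that are both easy when the objective is known may therefore behave very differently when it is only sampled.

**Example: a constraint can hide its best solutions.** There are $a$ machines, each with its own $a$ morning jobs, $a$ afternoon jobs and $a$ full-day jobs, so there are $n=3a^2$ jobs. A schedule is feasible if no machine has overlapping jobs. A machine has about $a^2$ ways to run short jobs and only $a$ ways to run a long one. A uniformly random schedule therefore contains about one long job in total. Yet the best schedule may consist of $a$ particular long jobs, and the samples say almost nothing about how that many long jobs interact. We show in Section 5 that this costs a factor of nearly $\sqrt n$, more than any cardinality constraint does.

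### 1.1 Optimization from Samples under a Matroid

In *optimization from samples* (OPS), introduced by Balkanski, Rubinstein and Singer [5], an algorithm receives pairs $(S,f(S))$ for random feasible sets $S$ and must output a feasible set of high value. The model in [5] allows any matroid, and its authors argue that the uniform distribution over feasible sets is the natural one to study. Their bounds concern cardinality constraints. For monotone submodular functions they give an $\tilde\Omega(n^{-1/3})$-approximation and rule out $n^{-1/3+\epsilon}$.

*Can a matroid hide more than a cardinality constraint, and how much does a given matroid hide?*

The algorithm of [5] estimates the average marginal contribution of each element $i$ to a sample. Under a general matroid, comparing samples with and without $i$ measures its contribution only to sets to which $i$ can be added. Each element is thus measured against a different distribution, while the analysis needs one reference set for all elements. Negative association would supply it, but fails for matroids. Two elements can be positively correlated in a random basis [19], and replacing each element by many parallel copies gives the same effect for independent sets.

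### 1.2 Our Results

Unless stated otherwise, $f$ is monotone submodular and samples are uniform over the feasible sets. Our first result says that no matroid has a worse exponent than the cardinality constraint.

**Theorem 1.** *For every matroid on $n$ elements, there is a polynomial-time $\Omega(n^{-1/3})$-optimization from samples algorithm.*

This follows from a bound for each individual matroid. An *$a$-trap* is a set $T$ of rank $g\ge a$ that splits into $a$ independent sets of size $g$, and that a sample meets in at most $g/a$ elements on average. The *trap number* $\tau$ is the largest $a$ for which an $a$-trap exists. A trap offers many competing solutions and reveals little about them. Our main result is that traps are the only obstruction.

**Theorem 2.** *Let $\mathcal M$ be a matroid with trap number $\tau$.*

1. *A polynomial-time algorithm, which is not told $\tau$, obtains an $\Omega(1/(\tau+\log n))$-approximation from polynomially many samples.*
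2. *No algorithm with $m$ samples does better than $O(\log(mn)/\tau)$. Even for coverage functions, none does better than $O(\log^4(mn)/\tau)$.*

For instance, the trap number is $\Theta(\min\{k,\sqrt{n/k}\})$ for sets of size at most $k$, and $\Theta(n^{1/4})$ for the forests of a complete graph with $n$ edges. The coverage functions in part 2 may have exponentially large universes.

Next, Theorem 1 stops exactly at matroids. The operations below are defined in Section 5.

**Theorem 3.** *Let $\mathcal C$ be a class of downward-closed constraints that is closed under restriction, contraction, direct sums and cloning. If $\mathcal C$ contains a non-matroid, then for infinitely many $n$ it contains a constraint on $n$ elements under which polynomially many samples give at best an $O(n^{-1/2}\log n)$-approximation.*

The final version [6] of the work above lets the algorithm choose the distribution, which may include infeasible sets. It shows that the exponent for cardinality constraints is then $1/4$. This exponent also extends.

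**Theorem 4.** *For every matroid there is a distribution over subsets of the ground set from which a polynomial-time algorithm obtains an $\Omega(n^{-1/4})$-approximation.*

### 1.3 Additional Related Work

The closest results are those of [5, 6]. We use their idea of estimating marginal contributions. Our hard instances adapt their budget-additive functions and their signed combinations of binomial coverage functions. Later positive results for cardinality constraints restrict the objective, through curvature [7] or community structure [4], or enrich the samples [11]. We know of no earlier treatment of general submodular objectives with uniform samples from a general matroid.

Lemma 1 is the tangent-plane bound that underlies entropic independence [2]. Lemma 3 is a form of the known spread lemma [1, 13]. Its proof follows the minimal fragment argument of Park and Pham [16]; see [15] for non-uniform probabilities and [8] for small failure probability. Huang and Sellier [14] used a heaviest basis of a matroid union as a kernel for maximum vertex cover, and we use the same object in Section 3.3.

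## 2 The Model

### 2.1 Preliminaries

**Submodularity.** The ground set $N$ has $n\ge2$ elements. The function $f:2^N\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$, and hence subadditive. We write $f_S(i)=f(S+i)-f(S)$. A *coverage function* is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap Y\ne\emptyset]$. For a vector $w$, let $w(S)=\sum_{i\in S}w_i$. For $x\in[0,1]^N$, the random set $R(x)$ contains each $i$ independently with probability $x_i$, and $F(x)=\mathbf E f(R(x))$.

**Matroids.** We identify a matroid $\mathcal M$ with its family of independent sets and access it by an independence oracle. Its rank function is $r$, and $P(\mathcal M)$ is the convex hull of the indicator vectors of independent sets. Loops can be deleted, so we assume there are none. We use three known facts.

**Fact 1** (Log-concavity [3, 9]). *The logarithm of $\sum_{S\in\mathcal M}\prod_{i\in S}z_i$ is concave on $\mathbb R_{>0}^N$.*

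**Fact 2** (Matroid union [18, Chapter 42]). *The unions of $a$ independent sets form a matroid $\mathcal M^{(a)}$. A set $X$ belongs to it if and only if $|Y|\le a\,r(Y)$ for all $Y\subseteq X$. In polynomial time one can test membership and partition a member into $a$ independent sets.*

**Fact 3** (Oblivious rounding [10, 12]). *Given $x\in P(\mathcal M)$, a randomized polynomial-time procedure with no access to $f$ returns an independent set $\mathrm{Round}(x)$ with $\mathbf E f(\mathrm{Round}(x))\ge F(x)$.*

### 2.2 Samples and Traps

Let $\mathrm{OPT}=\max_{S\in\mathcal M}f(S)$. An algorithm is an *$\alpha$-approximation from samples* if, with probability $1-\delta$ over polynomially many independent samples, its feasible output has expected value at least $\alpha\,\mathrm{OPT}$. Our impossibility results bound the expectation over both the samples and the algorithm's coins. They apply to this definition at the cost of a factor $1/(1-\delta)$.

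For a uniformly random $S\in\mathcal M$, define
$$p_i=\Pr[i\in S],\qquad v_i=\mathbf E[f_{S-i}(i)\mid i\in S].$$
By submodularity,
$$\sum_i p_iv_i=\mathbf E\sum_{i\in S}f_{S-i}(i)\le \mathbf E f(S).\tag{1}$$

**Definition 1.** *For an integer $a\ge 1$, a set $T$ is **$a$-packed** if it is a disjoint union of $a$ independent sets of size $r(T)$. It is an **$a$-trap** if also $r(T)\ge a\max\{1,p(T)\}$. The **trap number** $\tau$ is the largest $a$ for which there is an $a$-trap.*

A singleton is a $1$-trap, and an $a$-trap has at least $a^2$ elements, so $1\le\tau\le\sqrt n$.

## 3 Main Result: An Algorithm for Every Matroid

This section proves the first part of Theorem 2.

**Theorem 5.** *With $O(n^5\log(n/\delta))$ samples, Algorithm 1 below is an $\Omega(1/(\tau+\log n))$-approximation.*

We first show that samples satisfy upper bounds like those of a product distribution. From this we build a single random set against which every element $i$ contributes at most about $2v_i$. We then pack the elements with large $v_i$ into $a$ feasible sets. If there is no $a$-trap, the remaining elements can be charged to the samples through (1).

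### 3.1 Uniformly Random Independent Sets

**Lemma 1.** *For all $J,X\subseteq N$ and $\ell\ge0$,*
$$\Pr[J\subseteq S]\le\prod_{j\in J}(e\,p_j),\qquad \Pr[|S\cap X|\ge\ell]\le e^{2p(X)-\ell}.$$

*Proof.* By Fact 1, the function $z\mapsto\ln\mathbf E\prod_{j\in S}z_j$ is concave. At the all-ones vector it has value $0$ and gradient $p$. Therefore
$$\mathbf E\prod_{j\in S}z_j\le\exp\Big(\sum_jp_j(z_j-1)\Big)\qquad\text{for all }z>0.$$
For the first bound, take $z_j=1/p_j$ on $J$ and $z_j=1$ elsewhere. The left side is at least $\Pr[J\subseteq S]/\prod_{j\in J}p_j$, and the right side is at most $e^{|J|}$. For the second, take $z_j=e$ on $X$ and $z_j=1$ elsewhere, and apply Markov's inequality. □

The next lemma shows that the elements of a large independent set cannot all be very rare. This is the property that fails in the scheduling example.

**Lemma 2.** *Every independent set $B$ satisfies $p(B)\ge |B|^2/(e^2n)$.*

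*Proof.* Let $g=|B|\ge1$. For each $S\in\mathcal M$, extend $B$ to a maximal independent subset $S'$ of $S\cup B$. Then $S'\setminus B\subseteq S$ and $|S'|\ge|S|$, so $S$ is obtained from $S'\setminus B$ by adding at most $g$ elements. Each $S'$ thus arises from at most $\sum_{j\le g}\binom nj\le(en/g)^g$ sets $S$. Together with Lemma 1 and the AM–GM inequality, this gives
$$\Big(\frac g{en}\Big)^g\le\Pr[B\subseteq S]\le\Big(\frac{e\,p(B)}g\Big)^g.$$
Taking $g$-th roots finishes the proof. □

### 3.2 A Common Reference Set

Write $h=\lceil\log_2(n+1)\rceil$ and $q^J=\prod_{j\in J}q_j$. The following form of the spread lemma is proved in the appendix.

**Lemma 3.** *Let $Z\subseteq N$ be a random set with $\Pr[J\subseteq Z]\le q^J$ for all $J$, and let $\mathcal H$ be a family with $\Pr[Z\in\mathcal H]\ge1/2$. Suppose that $y\in[0,1]^N$ satisfies $y_j\ge32q_j(1-y_j)$ for all $j$. Then, with probability at least $1-n^{-2}$, the union of $8h$ independent copies of $R(y)$ contains a member of $\mathcal H$.*

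We apply it to the sets against which a given element has small marginal contribution.

**Lemma 4.** *Let $x\in[0,1]^N$ satisfy $x_j\ge p_j/2$ for all $j$, and let $W$ be the union of $4096h$ independent copies of $R(x)$. Then $\mathbf Ef(W)\le4096h\,F(x)$, and for every $i$,*
$$\mathbf E f_W(i)\le2v_i+f(\{i\})/n^2.$$

*Proof.* The first claim follows from subadditivity. For the second, let $Z$ be distributed as $S-i$ conditioned on $i\in S$. For nonempty $J$ not containing $i$, Lemma 1 gives
$$\Pr[J\subseteq Z]=\frac{\Pr[J+i\subseteq S]}{p_i}\le e\prod_{j\in J}(e\,p_j)\le q^J,\qquad\text{where }q_j=e^2p_j.$$
For all other $J$, the bound $\Pr[J\subseteq Z]\le q^J$ is trivial. Let $\mathcal H=\{A:f_A(i)\le2v_i\}$. Since $\mathbf Ef_Z(i)=v_i$, Markov's inequality gives $\Pr[Z\in\mathcal H]\ge1/2$.

A union of $512$ copies of $R(x)$ is distributed as $R(y)$, where
$$y_j=1-(1-x_j)^{512}\ge512x_j(1-x_j)^{511}\ge256p_j(1-y_j)\ge32q_j(1-y_j).$$
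By Lemma 3, $W$ contains some $A\in\mathcal H$ with probability at least $1-n^{-2}$. In that case $f_W(i)\le f_A(i)\le2v_i$. Otherwise we use $f_W(i)\le f(\{i\})$. □

The set $W$ need not be feasible and is never observed. The algorithm obtains an $\Omega(1/\log n)$ fraction of its expected value by rounding $x$.

### 3.3 Packing the Heavy Elements

Fix weights $w\ge0$ and write $X_\theta=\{i\in X:w_i\ge\theta\}$. A *greedy basis* is built by scanning the elements in order of nonincreasing weight and keeping each one that preserves independence.

**Lemma 5.** *Let $H$ be a greedy basis of $\mathcal M^{(a)}$. For every $\theta$, there is an $a$-packed set $T\subseteq H_\theta$ that spans $(N\setminus H)_\theta$ in $\mathcal M$.*

*Proof.* The function $Y\mapsto a\,r(Y)-|Y|$ is submodular, and by Fact 2 it is nonnegative on subsets of $H_\theta$. Its zeros there are therefore closed under union. Let $T$ be the largest zero. Partition $T$ into $a$ independent sets. Each has size at most $r(T)$, and the sizes sum to $a\,r(T)$, so $T$ is $a$-packed.

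Let $i\in(N\setminus H)_\theta$. Since $i$ was rejected, $H_\theta+i\notin\mathcal M^{(a)}$. By Fact 2, some $Y\subseteq H_\theta$ satisfies
$$|Y|+1>a\,r(Y+i)\ge a\,r(Y)\ge|Y|.$$
All terms are integers, so the last two inequalities are equalities. Hence $Y\subseteq T$ and $Y$ spans $i$. □

Let $w^{(a)}(X)$ be the weight of $X$ after its $a$ heaviest elements are removed. Equivalently,
$$w^{(a)}(X)=\int_0^\infty\max\{|X_\theta|-a,\,0\}\,d\theta.\tag{2}$$

**Lemma 6.** *Let $a>\tau$ and let $H$ be a greedy basis of $\mathcal M^{(a)}$. Every $G\in\mathcal M$ disjoint from $H$ satisfies $w^{(a)}(G)\le a\sum_ip_iw_i$.*

*Proof.* Fix $\theta$ with $|G_\theta|>a$ and take $T$ from Lemma 5. Since $T$ spans the independent set $G_\theta$, we have $r(T)\ge|G_\theta|>a$. The set $T$ is $a$-packed but is not an $a$-trap, so $r(T)<a\,p(T)$. Thus $|G_\theta|\le a\,p(N_\theta)$. Substitute this in (2) and use $\int_0^\infty p(N_\theta)\,d\theta=\sum_ip_iw_i$. □

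### 3.4 The Algorithm

> **Algorithm 1.** Optimization from samples under a matroid.
>
> 1. Let $V$ be the largest sampled value, and let $x_i$ be the fraction of samples containing $i$.
> 2. For each $i$, take the average value of the samples containing $i$, and subtract the average value of the samples $S$ with $i\notin S$ and $S+i\in\mathcal M$. Let $w_i$ be the positive part of this difference, or $0$ if either group is empty.
> 3. For $a=1,2,\dots$, compute a greedy basis $H$ of $\mathcal M^{(a)}$ and a greedy basis $G$ of $\mathcal M$ restricted to $N\setminus H$. Stop at the first $a$ with $w^{(a)}(G)\le3aV$. Partition $H$ into independent sets $I_1,\dots,I_a$.
> 4. Return, each with probability $1/3$: the best sample, a uniformly random $I_j$, or $\mathrm{Round}(x)$.

Step 3 stops by $a=n$, when $H=N$. The vector $x$ is an average of independent sets, so it lies in $P(\mathcal M)$. The algorithm therefore runs in polynomial time and returns a feasible set.

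**Lemma 7.** *Let $\eta=\mathrm{OPT}/n^2$. With $O(n^5\log(n/\delta))$ samples, the following hold with probability at least $1-\delta$: for all $i$, $x_i\ge p_i/2$ and $|w_i-v_i|\le\eta$; and $\mathbf Ef(S)\le V+\eta$.*

*Proof.* Deleting $i$ is a bijection from the independent sets containing $i$ to the independent sets to which $i$ can be added. Both events therefore have probability $p_i$, and $v_i$ is the difference between the conditional means of $f$ on them. By Lemma 2, $p_i\ge1/(e^2n)$.

By the Chernoff bound, each of these $2n$ events occurs in at least a $p_i/2$ fraction of the samples, except with total probability $\delta/2$. This leaves $\Omega(n^4\log(n/\delta))$ samples for each conditional mean. All values lie in $[0,\mathrm{OPT}]$. By Hoeffding's inequality, all these means and $\mathbf Ef(S)$ are estimated within $\eta/2$, except with probability $\delta/2$. Finally, $v_i\ge0$, and $V$ is at least the average sampled value. □

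*Proof of Theorem 5.* Assume the conclusions of Lemma 7. Every element appears in a sample, so
$$V\ge\max_if(\{i\})\ge\mathrm{OPT}/n=n\eta.$$
By (1), $\sum_ip_iw_i\le\mathbf Ef(S)+n\eta\le3V$. Lemma 6 then shows that step 3 stops with $a\le\tau+1$.

Let $O$ be an optimal set. Split $O\setminus H$ into its $a$ heaviest elements $O'$ (all of them if there are fewer) and the rest $O''$. By subadditivity,
$$f(O\cap H)\le\sum_jf(I_j),\qquad f(O')\le aV.$$
For every $\theta$, the set $G_\theta$ is a largest independent subset of $(N\setminus H)_\theta$. So (2) gives
$$w(O'')=w^{(a)}(O\setminus H)\le w^{(a)}(G)\le3aV.$$
With $W$ as in Lemma 4,
$$\begin{aligned}
f(O'')&\le\mathbf Ef(W)+\sum_{i\in O''}\mathbf Ef_W(i)&&\text{(monotonicity, submodularity)}\\
&\le4096h\,F(x)+2v(O'')+V&&\text{(Lemma 4)}\\
&\le4096h\,F(x)+6aV+3V&&\text{(Lemma 7).}
\end{aligned}$$
Adding the three bounds,
$$\mathrm{OPT}\le10a\cdot V+a\cdot\frac1a\sum_jf(I_j)+4096h\cdot F(x).$$
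The three outputs in step 4 have expected values at least $V$, $\frac1a\sum_jf(I_j)$ and $F(x)$. The algorithm's expected value is therefore at least $\mathrm{OPT}/(3\max\{10a,4096h\})$. □

## 4 Tight Bounds for Matroids

### 4.1 Bounding the Trap Number

Theorem 1 follows from Theorem 5 and the next lemma.

**Lemma 8.** *Every matroid has $\tau<2n^{1/3}$.*

*Proof.* Let $T$ be an $a$-trap of rank $g$. Applying Lemma 2 to each of its $a$ parts gives
$$\frac{ag^2}{e^2n}\le p(T)\le\frac ga.$$
Since $g\ge a$, we get $a^3\le a^2g\le e^2n<8n$. □

To verify the examples in the introduction, suppose $\mathcal M$ has rank $k$, equal marginals, and $\lfloor n/k\rfloor$ disjoint bases. Lemma 2 and $p(N)\le k$ give $p_i=\Theta(k/n)$. An $a$-trap requires $a\le k$ and $a^2p_i\le1$. Conversely, any $a\le\min\{k,\sqrt{n/k}\}$ disjoint bases form an $a$-trap. Hence $\tau=\Theta(\min\{k,\sqrt{n/k}\})$. This covers both uniform matroids and complete graphs.

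### 4.2 Every Trap Gives an Impossibility Result

We make one part of the trap additive and add a bounded function that conceals this part on small sets.

**Lemma 9.** *Let $X$ be partitioned into possibly empty sets $X_1,\dots,X_a$, and let $\ell\ge1$ be an integer. There are monotone submodular functions $\phi_1,\dots,\phi_a:2^X\to[0,K]$, vanishing on $\emptyset$, with $K=\ell$, such that*
$$|A\cap X_b|+\phi_b(A)$$
*does not depend on $b$ whenever $|A|\le\ell$. With $K=8(\ell+2)^4$, they can be taken to be coverage functions.*

*Proof.* For the first claim, take $\phi_b(A)=\min\{|A\setminus X_b|,\ell\}$, as in [5].

For the second, let $d=\ell+2$. The Markov brothers' inequality says that $|Q'(0)|\le2d^2\max_{[0,1]}|Q|$ for every polynomial $Q$ of degree at most $d$. By finite-dimensional duality, there are real numbers $\sigma_s$, indexed by finitely many $s\in[0,1]$, such that for all these polynomials
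$$Q'(0)=\sum_s\sigma_sQ(s),\qquad\text{and}\qquad\sum_s|\sigma_s|\le2d^2.$$

Given $s,t\in[0,1]$, draw independent bits $\xi_1,\dots,\xi_a$ with mean $s$. Form $Y$ by including each element of $\bigcup_{c:\xi_c=1}X_c$ independently with probability $t$. Writing $k_c=|A\cap X_c|$, we have
$$\mathbf E_{s,t}\big[(\xi_b-s)\mathbf 1[Y\cap A\neq\emptyset]\big]=s(1-s)\big(1-(1-t)^{k_b}\big)\prod_{c\ne b}\big(1-s+s(1-t)^{k_c}\big).$$
If $|A|\le\ell$, this polynomial has degree at most $d$ in each variable, and its coefficient of $st$ is $k_b$. Its sum against $\sigma_s\sigma_t$ therefore equals $k_b$. Define
$$\phi_b(A)=\sum_{s,t}\mathbf E_{s,t}\Big[\big(|\sigma_s\sigma_t|-\sigma_s\sigma_t(\xi_b-s)\big)\,\mathbf 1[Y\cap A\ne\emptyset]\Big].$$
Each coefficient lies in $[0,2|\sigma_s\sigma_t|]$, so $\phi_b$ is a coverage function bounded by $8d^4$. For $|A|\le\ell$,
$$k_b+\phi_b(A)=\sum_{s,t}|\sigma_s\sigma_t|\Pr\nolimits_{s,t}[Y\cap A\ne\emptyset],$$
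which does not depend on $b$. □

*Proof of Theorem 2, part 2.* Let $T=B_1\cup\dots\cup B_a$ be an $a$-trap of rank $g$, with $a=\tau$. Scan $T$ and cut it into pieces, closing a piece $X$ as soon as $p(X)\ge1$. Every piece has $p(X)\le2$, and there are at most $p(T)+1\le2g/a$ pieces.

Set $\ell=\lceil4+\ln(mn^2)\rceil$. Apply Lemma 9 to each piece $X$ with $X_b=X\cap B_b$, and define
$$f^b(A)=|A\cap B_b|+\sum_X\phi^X_b(A\cap X).$$
The optimum of $f^b$ is at least $f^b(B_b)\ge g$, while the sum over pieces never exceeds $2Kg/a$.

Choose $b$ uniformly at random. By Lemma 1, every sample meets every piece in at most $\ell$ elements, except with probability $mn\,e^{4-\ell}\le1/n\le1/a$. This event depends only on the sampled sets. When it occurs, the sampled values, and hence the output $A$, are independent of $b$. Feasibility gives $\sum_c|A\cap B_c|\le g$. Therefore
$$\mathbf Ef^b(A)\le\frac ga+\frac1a\cdot g+\frac{2Kg}a=\frac{2K+2}{\tau}\,g.$$
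Some fixed $b$ satisfies the same bound. The two values of $K$ in Lemma 9 give the two claims. □

## 5 Limitations Beyond Matroids

Let $\mathcal I$ be a nonempty downward-closed family. Its *restriction* to $X$ consists of its members contained in $X$. Its *contraction* by $C\in\mathcal I$ consists of the sets $A$ disjoint from $C$ with $A\cup C\in\mathcal I$. A *direct sum* imposes separate constraints on disjoint ground sets. *Cloning* replaces an element by interchangeable copies, of which a feasible set may use at most one.

*Proof of Theorem 3.* Take a non-matroid in $\mathcal C$. It has feasible sets $I,J$ with $|I|<|J|$ such that no element of $J\setminus I$ can be added to $I$. Choose such a pair with $|I\setminus J|$ minimum. By downward closure there is some $i\in I\setminus J$. By minimality, applied twice, there are $j,j'\in J\setminus I$ such that $I-i+j+j'$ is feasible.

Contract $I-i$ and restrict to $\{i,j,j'\}$. The maximal feasible sets are now $\{i\}$ and $\{j,j'\}$. Replace each element by $a$ clones and take the direct sum of $a$ copies of the result. This is the scheduling constraint of the introduction, with $n=3a^2$, and it belongs to $\mathcal C$.

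Let $T$ be the set of long jobs. It is a union of $a$ disjoint feasible sets of size $a$, and no feasible set has more than $a$ elements in $T$. Each long job is sampled with probability $1/((a+1)^2+a)$, so $p(T)\le1$. For $X\subseteq T$, the count $|S\cap X|$ is a sum of independent indicators, one per machine, so the tail bound of Lemma 1 holds for $X$. These are the only properties used in the proof of Theorem 2, part 2. That proof, with $g=a$, bounds the ratio by $O(\log(mn)/\sqrt n)$. □

The scheduling constraint is the family of matchings in a bipartite multigraph, where each machine is a path of three bundles of parallel edges. So Theorem 1 already fails for the intersection of two partition matroids.

## 6 Choosing the Distribution

If infeasible samples are allowed, we can sample the reference set directly, and Lemma 5 does the rest.

*Proof of Theorem 4.* Let $a=\lceil n^{1/4}\rceil$ and let $L$ be a basis of $\mathcal M^{(a^3)}$. By Lemma 5 with equal weights, $N\setminus L$ is spanned by an $a^3$-packed set. Hence $r(N\setminus L)\le n/a^3\le a$.

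Let $W=R(a^{-2}\mathbf 1_L)$. A sample is a uniform singleton with probability $1/2$ and a copy of $W$ otherwise. With high probability, polynomially many samples reveal the best singleton, whose value is $V\ge\mathrm{OPT}/n$. Rejection sampling recovers independent copies of $W$, and their values are at most $n\,\mathrm{OPT}$. As in Lemma 7, we obtain for each $i\in L$ an estimate $w_i\ge0$ of $u_i=\mathbf Ef_{W-i}(i)$ with error at most $V/n$.

Let $H=I_1\cup\dots\cup I_a$ be a greedy basis of $\mathcal M^{(a)}$ restricted to $L$, partitioned into independent sets. The vectors $x=a^{-3}\mathbf 1_L$ and $y=a^{-2}\mathbf 1_H$ lie in $P(\mathcal M)$. Return, with equal probability, the best singleton, a random $I_j$, $\mathrm{Round}(x)$, or $\mathrm{Round}(y)$.

Splitting $W$ at random into $a$ parts, each distributed as $R(x)$, shows that $\mathbf Ef(W)\le aF(x)$. By submodularity,
$$a^{-2}u(H)=\mathbf E\sum_{i\in W\cap H}f_{W-i}(i)\le\mathbf Ef(W\cap H)=F(y).$$
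Let $O$ be optimal and $G=(O\cap L)\setminus H$. Lemma 5 gives $|G_\theta|\le|H_\theta|/a$ for all $\theta$, so $w(G)\le w(H)/a$. Thus $u(G)\le aF(y)+2V$. Since $f(G)\le\mathbf Ef(W)+u(G)$, we conclude that
$$\mathrm{OPT}\le f(O\setminus L)+f(H)+f(G)\le(a+2)V+\sum_jf(I_j)+aF(x)+aF(y).$$
The right side is at most $4(a+2)$ times the expected value of the output. □

## Appendix

### A Missing Proof from Section 3

We prove Lemma 3 by the method of [16]. Bounds with this dependence on the failure probability appear in [8, 17].

**One round.** Let $\mathcal G$ be a family of sets of size less than $2^s$, where $s\ge1$. For a set $X$, call the inclusion-minimal members of $\{G\setminus X:G\in\mathcal G\}$ its *fragments*. A fragment is *large* if its size is at least $2^{s-1}$. Let $c(X)$ be the sum of $q^J$ over the large fragments $J$. We claim that
$$\mathbf E\,c(R(y))\le8^{-2^{s-1}}.\tag{3}$$

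Let $\pi$ be the distribution of $R(y)$. A fragment $J$ of $X$ is disjoint from $X$, so the assumption on $y$ gives
$$\pi(X)\,q^J\le32^{-|J|}\,\pi(X\cup J).$$
The set $U=X\cup J$ contains a member of $\mathcal G$. Fix one such member $G_U$, depending only on $U$. Then $G_U\setminus X\subseteq J$, and minimality forces equality, so $J\subseteq G_U$. Since $X=U\setminus J$, each $U$ arises from at most $2^{2^s}$ pairs $(X,J)$. Summing over $U$ bounds the expectation by $2^{2^s}32^{-2^{s-1}}$, which proves (3).

**Iteration.** Start with $\mathcal G=\mathcal H$ and $s=h$, and reveal the copies of $R(y)$ one at a time. Accept a copy $X$ if $c(X)\le2\cdot8^{-2^{s-1}}$. On acceptance, set the large fragments aside, replace $\mathcal G$ by the other fragments, and decrease $s$ by one. Stop when $s=0$.

By (3), each copy is accepted with probability at least $1/2$ given the past. The probability that $8h$ copies do not suffice is therefore at most
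$$\Pr[\mathrm{Bin}(8h,1/2)\le h]\le2^h(3/4)^{8h}\le4^{-h}\le n^{-2}.$$

Two properties are preserved throughout:

- Every member of $\mathcal H$ contains a member of $\mathcal G$ or a fragment that was set aside.
- Every member of $\mathcal G$, together with the accepted copies, contains a member of $\mathcal H$.

When $s=0$ we have $\mathcal G\subseteq\{\emptyset\}$. If $\mathcal G$ were empty, the first property would give
$$\Pr[Z\in\mathcal H]\le\sum_{J\text{ set aside}}q^J\le2\sum_{s\ge1}8^{-2^{s-1}}<\frac12,$$
contrary to assumption. So $\emptyset\in\mathcal G$, and by the second property the union of the copies contains a member of $\mathcal H$. □
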